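# The Exact Exponent of Stabilization in Performative Prediction with Selective Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

When a deployed model changes the population it scores, retraining converges geometrically to a stable model, provided the feedback strength $\eta$ is below one. Valdrighi, Valera and Raimundo recently studied this problem with *selective labels*, where outcomes are seen only for accepted applicants. Their robust retraining procedure stays within a bounded distance of the stable model, and they leave its convergence open. We determine how fast any procedure can stabilize in their setting. The goal is to deploy a model that is within $\delta$ of optimal for *some* admissible completion of its own missing labels. For an initial gradient of size $R$, we prove that the dimension-free number of deployments needed is
$$(R/\delta)^{\pi/\arccos\eta},$$
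up to logarithmic factors, whereas $O(\log(R/\delta))$ suffice with full labels. The lower bound holds for all randomized procedures, already for ridge logistic regression with a linear threshold. The upper bound holds for losses with regular Hessians, and is attained by averaging past robust updates with power-law weights.

## 1 Introduction

A lender's scoring rule affects how applicants behave, and it also decides whose repayment will be observed. The first effect is the subject of performative prediction [1]. A model $\phi$ induces a distribution $D(\phi)$, on which another model $\theta$ has risk
$$J(\phi,\theta)=\mathbb E_{D(\phi)}[\ell(X,Y,\theta)].$$
Under standard conditions, the retraining map $G(\phi)=\arg\min_\theta J(\phi,\theta)$ is a contraction with factor $\eta<1$. Repeated risk minimization (RRM) then converges to a stable model $\theta^{PS}$ at rate $\eta^t$.

Valdrighi, Valera and Raimundo [2] add the second effect. Their Robust RRM uses a worst-case loss for rejected applicants, and its iterates approach a neighborhood of $\theta^{PS}$ at rate $\eta^t$. They note that this does not prove that retraining settles, even at a model other than $\theta^{PS}$, and they examine the question experimentally. We ask how far their guarantee can be improved in this direction.

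Throughout, $p:=\pi/\arccos\eta$. This exponent tends to $2$ as $\eta\to0$, equals $3$ at $\eta=1/2$ and $4$ at $\eta=1/\sqrt2$, and diverges as $\eta\to1$. We make three contributions.

- *A minimal notion of stability.* We measure how far a model is from being optimal for some completion of its missing labels. This residual vanishes at every fixed point of RRM or Robust RRM, and a small residual gives an accuracy guarantee of the form in [2].
- *A lower bound.* Under the assumptions of [2], no procedure can guarantee a residual of order below $RT^{-1/p}$ in $T$ deployments. Thus no variant of Robust RRM has a dimension-free geometric rate of stabilization, and no single polynomial rate holds for all $\eta<1$.
- *A matching procedure.* Fractional averaging of robust updates attains this rate up to logarithmic factors and certifies the model it returns.

### 1.1 Related Work

**Performative Prediction.** Khorsandi et al. [3] prove lower bounds matching the geometric rate of RRM. Anagnostides et al. [4] show that stability becomes intractable when $\eta$ slightly exceeds one. Farina and Perdomo [5] show that, at high accuracy, stable mixtures take about $d\log(1/\delta)$ deployments in dimension $d$. These works observe complete samples. Our lower bound holds for arbitrarily small $\eta>0$, where the fully observed problem is easy.

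**Selective Labels.** Missing outcomes for rejected individuals have been studied for static populations [6, 7] and in strategic classification [8]. The closest work is [2], which gives neither a stabilization rate nor a lower bound for general procedures. Our solution concept adapts self-confirming equilibrium [9]. Minimizing worst-case loss relative to a baseline comes from robust policy improvement [10].

**Techniques.** Revealing hidden coordinates one at a time is standard in oracle lower bounds [11, 12]. Our hard matrix is a classical Toeplitz matrix with a Fisher–Hartwig jump [13]. The averaging weights are the Grünwald–Letnikov weights of fractional calculus [14]. Their analysis combines a Zames–Falb multiplier argument [15] with the sector condition for non-symmetric Dirichlet forms [16]. To our knowledge, the exponent $p$ and both bounds are new.

## 2 Preliminaries

Features are $x\in\mathcal X\subseteq\mathbb R^d$, labels are binary, and $\Theta\subset\mathbb R^d$ is compact and convex. Norms are Euclidean or operator norms. Gradients are taken in the evaluated model, $\Pi$ denotes projection, and $\sigma$ is the logistic function. For a distribution $Q$, write
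$$J_Q(\theta)=\mathbb E_Q[\ell(X,Y,\theta)],\qquad G_Q=\arg\min_{\theta\in\Theta}J_Q(\theta).$$
Risks are assumed finite and differentiable under the expectation.

**Assumption 2.1** ([1, 2]). The loss is $\gamma$-strongly convex in $\theta$, and $\nabla\ell$ is $\beta$-Lipschitz in $(x,y)$. Moreover, $\mathcal W_1(D(\theta),D(\phi))\le\epsilon\|\theta-\phi\|$, and $\epsilon\beta/\gamma\le\eta$ for a known $\eta\in(0,1)$.

**Initial Slope.** The decision-maker is given $\theta_0\in\Theta$ and $R>0$ such that
$$\langle\nabla J(\theta_0,\theta_0),\theta_0-\theta\rangle\le\gamma R\|\theta_0-\theta\|\quad\text{for all }\theta\in\Theta.\tag{1}$$
Any $R\ge\|\nabla J(\theta_0,\theta_0)\|/\gamma$ qualifies. Strong convexity gives $\|\theta_0-G(\theta_0)\|\le R$. Since $G$ is an $\eta$-contraction [1, Theo. 3.5], RRM with full labels satisfies $\|\theta_t-G(\theta_t)\|\le\eta^tR$.

**Selective Labels.** Deploying $\phi$ accepts the applicants with $O:=\mathbf 1\{f_\phi(X)\ge\tau\}=1$. It reveals the exact law of $(X,O,OY)$ under $D(\phi)$. The decision-maker holds valid limits
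$$l(x,\phi)\le P(Y=1\mid X=x,\phi)\le u(x,\phi).$$
These may be the trivial limits $0$ and $1$, or may be tightened using earlier deployments.

Let $\Delta_\ell(x,\theta)=\ell(x,1,\theta)-\ell(x,0,\theta)$. The Robust RRM update $\overline G(\phi)$ of [2] minimizes the risk after the loss of each rejected applicant is replaced by
$$\ell(x,0,\theta)+\log\big(e^{l(x,\phi)\Delta_\ell(x,\theta)}+e^{u(x,\phi)\Delta_\ell(x,\theta)}\big).$$

## 3 Stability with Selective Labels

**Definition 3.1** (Residual). A distribution $Q$ is *compatible* with a deployment of $\phi$ if it has the feature law of $D(\phi)$, its label probabilities are the true ones on accepted applicants, and they lie in $[l,u]$ on rejected applicants. Let $\mathcal Q(\phi)$ be the set of compatible distributions, and define
$$\operatorname{res}(\phi):=\inf_{Q\in\mathcal Q(\phi)}\|\phi-G_Q\|.$$
We call $\phi$ *$\delta$-self-confirming* if $\operatorname{res}(\phi)\le\delta$.

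If a model fails this test, its own data prove that retraining with full labels would move it by more than $\delta$.

**Proposition 3.2.** Under AS. 2.1,
$$\operatorname{res}(\phi)\le\min\{\|\phi-G(\phi)\|,\ \|\phi-\overline G(\phi)\|\},\qquad \|\phi-\theta^{PS}\|\le\frac{\operatorname{res}(\phi)+\kappa(\phi)}{1-\eta},$$
where $\kappa(\phi):=\gamma^{-1}\sup_\theta\mathbb E_{D(\phi)}[(1-O)(u-l)\|\nabla\Delta_\ell(X,\theta)\|]$ is the one-step bound of [2, Theo. 4.6].

*Proof.* The true distribution is compatible, which handles $G$. At $\overline G(\phi)$, the gradient of the worst-case loss is $\nabla\ell(x,0,\cdot)+c(x)\nabla\Delta_\ell(x,\cdot)$, where $c(x)$ is a weighted mean of $l$ and $u$. By first-order optimality, $\overline G(\phi)=G_Q$ for the compatible $Q$ with label probability $c$ on rejected applicants.

For every compatible $Q$, the gradients of $J_Q$ and $J(\phi,\cdot)$ differ by at most $\gamma\kappa(\phi)$. Hence $\|G_Q-G(\phi)\|\le\kappa(\phi)$. Finally, contraction gives $(1-\eta)\|\phi-\theta^{PS}\|\le\|\phi-G(\phi)\|$. ∎

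Robust RRM itself need not settle, even without performativity.

**Proposition 3.3.** With trivial limits, Robust RRM can cycle on a fixed distribution.

*Proof.* Take $X=1$, $Y=0$, $\Theta=[-1,1]$, $f_\theta(x)=\theta x$ and $\tau=-0.1$. Use the logistic loss plus $\theta^2/2$. The model $0$ accepts, and its update $\theta'$ solves $\sigma(\theta')+\theta'=0$, so $\theta'<\tau$. The model $\theta'$ rejects. The worst-case objective is then $\log(1+e^\theta)+\log(1+e^{-\theta})+\theta^2/2$, which is minimized at $0$. ∎

## 4 A Lower Bound for Every Procedure

A procedure chooses each deployment from its earlier observations and its own randomness. It may deploy any model in $\Theta$, including purely exploratory ones. A final output counts as one more deployment.

**Theorem 4.1** (Lower bound). Fix $\eta\in(0,1)$ and $T\ge1$. Let $\ell$ be the logistic loss plus $\|\theta\|^2/2$, with $f_\theta(x)=\theta^\top x$ and $\tau=0$. There are $\Theta$, $\theta_0$, $R$ and a finite family of distribution maps, in dimension polynomial in $T$, with the following properties.

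1. Every map satisfies AS. 2.1 and Eq. 1. It also satisfies AS. 5.1 below with $\Lambda=2$ and $B=1$.
2. For every procedure, even one that knows the family, there is a map on which, with probability at least $9/10$,
$$\min_{t\le T}\operatorname{res}(\theta_t)\ \ge\ \frac{1-\eta}{18p}\,R\,T^{-1/p}.$$

The theorem holds for the trivial limits. It therefore holds for any valid limits computed from the observations, since tighter limits can only increase the residual. By Prop. 3.2, it also bounds $\|\theta_t-\overline G(\theta_t)\|$ from below.

The construction rests on a linear contraction whose residual remains visibly large when its coordinates are revealed in order. Let $P_k$ be the projection onto the first $k$ coordinates.

**Lemma 4.2.** For every $n$ there are $A\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$, with $\|I-A\|\le\eta$ and $\|b\|\le(1-\eta)/2$, such that
$$\|P_k(b-Ay)\|\ge\frac{1-\eta}{3p}\,n^{-1/p}\qquad\text{whenever }1\le k\le n\text{ and }y=P_{k-1}y.$$

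We encode the value of this contraction as the location of a small cluster of qualified applicants who are always rejected. The labels of accepted applicants show where the cluster is *not*. With high probability, each deployment exposes at most one new coordinate. The remaining proofs are in Appendix A.

## 5 A Fractional Averaging Approach

The upper bound uses one additional regularity condition. Regularized logistic and squared losses on bounded domains satisfy it.

**Assumption 5.1.** The Hessian $\nabla^2\ell$ exists, is at most $\Lambda\gamma I$, and is $\beta'$-Lipschitz in $(x,y)$. We fix $B\ge\epsilon\beta'R/\gamma$ and set $L:=\Lambda+1$.

We change Robust RRM in two ways. First, we take the worst case of the *change* in risk.

**Definition 5.2** (Robust step). For a deployed $\phi$ in a closed convex set $C\subseteq\Theta$, let
$$v_C(\phi):=\Big(\arg\min_{\theta\in C}\ \max_{Q\in\mathcal Q(\phi)}\big[J_Q(\theta)-J_Q(\phi)\big]\Big)-\phi.$$

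The maximum selects $l$ or $u$ separately for each rejected applicant, so this is an explicit strongly convex problem. Second, we deploy an average of past updates with a long memory.

**Definition 5.3** (Fractional averaging). For $s\in(0,1)$, let $q_k=\prod_{i=1}^k(1-s/i)$, with $q_0=1$, and let $w_k=q_{k-1}-q_k$. Averaging of order $s$ with anchor $c$ sets $z_t=c$ for $t\le0$. For $t\ge1$ it sets
$$\theta_t=\sum_{k\ge1}w_kz_{t-k},\qquad z_t=\theta_t+\frac{v_t}{2L},$$
where $v_t$ is a step chosen at $\theta_t$.

The weights are positive, sum to one, and decay like $k^{-1-s}$.

**Theorem 5.4** (Matching upper bound). Suppose AS. 2.1, AS. 5.1 and Eq. 1 hold, with any score function and any valid limits.

1. Suppose $\nabla^2J(\phi,\theta)$ does not depend on $\phi$. Then averaging of order $2/p$, with anchor $\theta_0$ and $v_t=v_\Theta(\theta_t)$, gives
$$\min_{t\le T}\operatorname{res}(\theta_t)\le2\sqrt{\frac{LR\operatorname{diam}(\Theta)}{1-2/p}}\ T^{-1/p}.$$
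2. In general, for $0<\delta\le R/2$, a two-level version returns a deployed model certified to be $\delta$-self-confirming after at most
$$C_1(R/\delta)^{p}\log^{C_2}(R/\delta)$$
deployments. The constants $C_1,C_2$ depend only on $\eta$, $\Lambda$ and $B$.

Part 1 covers logistic and squared losses when performativity affects only the labels. The instances of Theo. 4.1 have $\Lambda=2$ and $B=1$ for every $T$, so the exponent in part 2 is optimal.

## 6 Discussion

**Origin of the Exponent.** For a linear $\eta$-contraction $G$, the map $I-G$ turns vectors by at most $\arcsin\eta$. Averaging of order $s$ contributes a phase of at most $\pi s/2$. Our analysis applies while the two angles sum to at most $\pi/2$, and it yields the rate $T^{-s/2}$. The largest admissible order is $s=2/p$. The matrix of Lemma 4.2 uses the whole angle $\arcsin\eta$, which is why the bounds meet.

**Stability and Accuracy.** A self-confirming model can be far from $\theta^{PS}$ when the limits are wide, as the term $\kappa$ in Prop. 3.2 allows. Our lower bound shows that stabilizing is costly even if this error is accepted.

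**Limitations.** As in [2], the guarantees concern exact population data. The hard instances have growing dimension and applicants bunched at the threshold. Their positive labels are exponentially rare, and $R$ is correspondingly small. The lower bound thus concerns the relative reduction $R/\delta$, as does the rate $\eta^t$. It does not exclude faster rates in fixed dimension or under further distributional assumptions. We do not know whether the logarithmic factor or AS. 5.1 can be removed from Theo. 5.4.

## 7 Conclusion

With full labels, the feedback strength sets the base of a geometric rate. With selective labels, it sets the exponent of a polynomial rate. Robust retraining can be modified to reach a model consistent with its own data, and the best dimension-free rate for doing so is $T^{-\arccos(\eta)/\pi}$, up to logarithmic factors.

## Appendix A: Proofs

### A.1 Proof of Lemma 4.2

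Let $a=\arcsin(\eta)/\pi\in(0,1/2)$ and $s=1-2a=2/p$. Define
$$A_{ij}=\frac{\sin(\pi a)\cos(\pi a)}{\pi(a+j-i)},\qquad b_i=\frac{1-\eta}2\sqrt s\,n^{-s/2}\,i^{-a}.$$
The bound on $\|b\|$ follows from $\sum_{i\le n}i^{-2a}\le n^s/s$.

The entry $A_{ij}$ is the $(i-j)$-th Fourier coefficient of $f(\omega)=\cos(\pi a)e^{\mathrm ia(\omega-\pi)}$ on $(0,2\pi)$. Since $\operatorname{Re}f\ge\cos^2(\pi a)$, we have $|1-f|^2\le1-\cos^2(\pi a)=\eta^2$. Parseval's identity gives $\|I-A\|\le\eta$.

Fix $k$ and expand in partial fractions:
$$\frac{\prod_{j=1}^{k-1}(x-j)}{\prod_{i=1}^k(x+a-i)}=\sum_{i=1}^k\frac{v_i}{x+a-i},\qquad v_i=\prod_{m=1}^{i-1}\Big(1-\frac am\Big)\prod_{m=1}^{k-i}\Big(1-\frac{1-a}m\Big)>0.$$
Pad $v$ with zeros. Setting $x=j$ shows that $(v^\top A)_j=0$ for $j<k$. Multiplying by $x$ and letting $x\to\infty$ shows that $\sum_iv_i=1$.

With $i'=k+1-i$, the inequality $1-x\le e^{-x}$ gives
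$$v_i\le i^{-a}(i')^{a-1}\le\max(i,i')^{-a}\min(i,i')^{a-1},$$
where the second step uses $a<1/2$. Hence
$$\|v\|^2\le2(k/2)^{-2a}\sum_{m\ge1}m^{2a-2}\le8k^{-2a}/s.$$
For $y=P_{k-1}y$ we have $v^\top Ay=0$, and therefore
$$\|P_k(b-Ay)\|\ge\frac{v^\top b}{\|v\|}\ge\frac{b_k}{\|v\|}\ge\frac{1-\eta}{p\sqrt8}\,n^{-1/p}.\qquad∎$$

### A.2 Proof of Theo. 4.1

**Constants.** Let $n=T$, and take $A,b$ from Lemma 4.2. Set
$$\delta_0=\frac{1-\eta}{3p}n^{-1/p},\qquad\rho=\frac{\delta_0}{20\sqrt n},\qquad N=n+\lceil10n^2(\rho^{-2}+1)\rceil.$$
Choose $\nu\in(0,1/12]$ so small that
$$\epsilon:=2(1+3\nu)(1-\rho)\eta+4\nu\quad\text{and}\quad\beta:=\tfrac12+3\nu$$
satisfy $\epsilon\beta\le\eta$. This is possible because the product tends to $(1-\rho)\eta$ as $\nu\to0$. Let $\xi$ be uniform on the unit ball $\mathbb B\subset\mathbb R^N$, and set
$$H=\frac{nN}{\nu^2},\quad M=\frac{2H}\rho,\quad r=\frac\nu M,\quad m=\tfrac12\mathbb E\Big[\big(1-\tfrac{\|\xi\|}\rho\big)_+\Big],\quad R=rm,\quad\zeta=\frac{\nu R}{1/\rho+4}.$$

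**Profiles and models.** Each applicant has a profile $V\in\mathbb R^N\times\mathbb R\times\mathbb R^n$, whose law is fixed.

- With probability $1/2$, the applicant belongs to the *background* and $V=(\xi,M,0)$.
- For each $j\le n$, with probability $1/(2n)$, the applicant belongs to *group $j$* and $V=(0,0,Me_j)$.

The background will carry the linear contraction. The groups will refute models that misstate the mass of the hidden cluster.

The set $\Theta$ consists of the models
$$\theta=(\theta_\circ,1),\qquad\theta_\circ=R\psi-\tfrac r2\mathbb E[V],$$
where $\psi=(\psi^1,\psi^2,\psi^3)$ ranges over $\Omega:=\mathbb B\times[M-2H,M+2H]\times[0,N]^n$. The initial model has $\psi=(0,M,0)$. We have $\|rV\|\le2\nu$, $\|\psi\|\le2M$ and $m\le1/2$. Thus $\|\theta_\circ\|\le2\nu$ and $\|\theta\|\le2$.

**Distribution maps.** The family is indexed by injections $\iota:\{1,\dots,n\}\to\{1,\dots,N\}$. Given $\psi$, define
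$$y_j=\psi^1_{\iota(j)},\qquad\tilde y_j=(1-\rho)\operatorname{sgn}(y_j)(|y_j|-\rho)_+,\qquad g=b+(I-A)\tilde y,\qquad\bar g=\sum_jg_je_{\iota(j)}.$$
Then $g$ is $(1-\rho)\eta$-Lipschitz in $\psi$, and $\|g\|\le(1+\eta)/2\le1-\rho$. With $\lambda=\min\{1,|\psi^2-M|/H\}$, the label probabilities are
$$\big(1-\|\xi-\bar g\|/\rho\big)_+\ \text{ in the background},\qquad 2nm\lambda\,\iota(j)/M\ \text{ in group }j.$$
Both lie in $[0,1]$. The positive background mass is always $m$, so
$$\mathbb E[YV]=m\,\big(\bar g,\ M,\ \lambda(\iota(j))_{j\le n}\big).\tag{2}$$

To specify acceptance, set $\chi_0=1$ and, for $1\le j\le n$,
$$\chi_j=\min\big\{1,\ (|y_j|/\rho-1)_++(2-4|\psi^3_j-\iota(j)|)_+\big\},\qquad\omega_j=\max_{j-1\le i\le n}\chi_i.$$
Thus $\chi_j$ records whether the model has located $\iota(j)$. Let
$$h=\max_j\min\{\omega_j,\ |\xi_{\iota(j)}-g_j|/\rho\}-1\ \text{ in the background},\qquad h=\omega_j-1\ \text{ in group }j.$$
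The features are
$$X=(rV,\ -r\theta_\circ^\top V+\zeta h).$$
The score is $\theta^\top X=\zeta h$ with $h\in[-1,0]$, so an applicant is accepted exactly when $h=0$. Every accepted background applicant has $\|\xi-\bar g\|\ge\rho$, and hence label $0$. The function $h$ is $(1/\rho+4)$-Lipschitz in $\psi$ and $(1/\rho)$-Lipschitz in $\xi$.

**Step 1: the assumptions hold.** All features lie in the ball $\mathcal X$ of radius $3\nu$. We have $\gamma=1$ and $\nabla\ell=(\sigma(\theta^\top x)-Y)x+\theta$.

For a fixed label, the derivative of $\nabla\ell$ in $x$ has norm at most $\frac12+\frac12\|\theta\|\|x\|\le\beta$. Points with different labels are at distance at least $1$, and their gradients differ by at most $6\nu\le\beta$. The Hessian $I+\sigma'(\theta^\top x)xx^\top$ is at most $2I$ and is $1$-Lipschitz on $\mathcal X$. Since $\epsilon R\le1$, we may take $\Lambda=2$ and $B=1$.

For sensitivity, let $e=\|\theta-\theta'\|=R\|\psi-\psi'\|$. We pass from $D(\theta)$ to $D(\theta')$ in three moves.

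1. Change the last feature, keeping profiles and labels. The cost is at most $2\nu e+\zeta(1/\rho+4)e/R=3\nu e$.
2. Change the group labels. The cost is at most $mnN|\lambda-\lambda'|/M\le\nu e$.
3. Change the background labels. The map $\xi\mapsto X(\xi)$ is $r(1+3\nu)$-Lipschitz. For any $1$-Lipschitz test function $f$, the difference $f(X(\xi),1)-f(X(\xi),0)$ is therefore $2r(1+3\nu)$-Lipschitz in $\xi$. It is integrated against two translates of a measure of mass $m$. By Kantorovich duality, the cost is at most
$$2rm(1+3\nu)\|g-g'\|\le2(1+3\nu)(1-\rho)\eta e.$$

The total is at most $\epsilon e$.

For any $Q$ compatible with $\theta$, put $\mu=\mathbb E_Q[YV]/m$. We have $\theta-\nabla J_Q(\theta)=\mathbb E_Q[(Y-\sigma(\zeta h))X]$ and $|\sigma(\zeta h)-\frac12|\le\zeta/4$. Writing $\circ$ for all coordinates except the last,
$$\big\|(\theta-\nabla J_Q(\theta))_\circ-\big(R\mu-\tfrac r2\mathbb E[V]\big)\big\|\le\zeta.\tag{3}$$
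At $\theta_0$, Eqs. 2–3 give $\|(\nabla J(\theta_0,\theta_0))_\circ\|\le R\|b\|+\zeta\le R$. The last coordinate is constant on $\Theta$, so Eq. 1 holds.

**Step 2: a model with $\chi_n<1$ has a large residual.** Let $k-1$ be the largest index with $\chi_{k-1}=1$, so $1\le k\le n$. Then $\omega_j=1$ for $j\le k$. For $j\ge k$ we have $|y_j|<2\rho$ and $|\psi^3_j-\iota(j)|>1/4$.

We claim that every compatible $Q$ satisfies
$$\|\psi-\Pi_\Omega\mu\|>\delta_0/2.\tag{4}$$
Suppose not. The projection acts separately on the three blocks of $\mu=(\mu^1,\mu^2,\mu^3)$, and there are two cases.

*Case $|\psi^2-M|\ge H$.* Here $\lambda=1$ and group $k$ is accepted, so $\mu^3_k=\iota(k)\in[0,N]$. This differs from $\psi^3_k$ by more than $1/4>\delta_0/2$, a contradiction.

*Case $|\psi^2-M|<H$.* The projection of $\mu^2$ is then interior to its interval, so it equals $\mu^2$. Hence $\mu^2=cM$ with $|c-1|\le2H/M=\rho$. Let $\bar\xi\in\mathbb B$ be the mean of $\xi$ over positive background applicants under $Q$. Then $\mu^1=c\bar\xi$, which gives
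$$\|\psi^1-\bar\xi\|\le\delta_0/2+\rho.$$
By compatibility, these applicants are all rejected, so $|\bar\xi_{\iota(j)}-g_j|\le\rho$ for $j\le k$. It follows that
$$\|P_k(g-y)\|\le\delta_0/2+2\rho\sqrt n.$$
Let $y'=P_{k-1}y$. Then $\|y-y'\|\le2\rho\sqrt n$ and $\|\tilde y-y'\|\le4\rho\sqrt n$. Also,
$$g-y=(b-Ay')+(I-A)(\tilde y-y')-(y-y').$$
Hence $\|P_k(b-Ay')\|\le\delta_0/2+8\rho\sqrt n=0.9\,\delta_0$, contradicting Lemma 4.2. This proves Eq. 4.

The map $U(\theta')=\Pi_\Theta(\theta'-\nabla J_Q(\theta'))$ is nonexpansive, because $I\preceq\nabla^2J_Q\preceq2I$, and it fixes $G_Q$. By Eqs. 3–4,
$$2\|\theta-G_Q\|\ge\|\theta-U(\theta)\|\ge R\delta_0/2-\zeta\ge R\delta_0/3.$$
Thus $\operatorname{res}(\theta)\ge R\delta_0/6$, which is the bound in the theorem.

**Step 3: each deployment reveals at most one new index.** Fix the procedure's randomness and draw $\iota$ uniformly. Write $\psi_t$ for the $t$-th deployment. Let $E_t$ be the event that $\chi_j(\psi_{t'})=0$ for all $t'\le t$ and $j\ge t'$, with $E_0$ the sure event.

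If $\chi_j(\psi)=0$ for all $j\ge t$, then $\tilde y_j=0$ for $j\ge t$ and $\omega_j=0$ for $j>t$. In that case $g$, $h$ and all accepted label probabilities are determined by $\psi$ and $\iota(1),\dots,\iota(t)$. So is the entire observed law. By induction, injections in $E_{t-1}$ that share their first $t-1$ values lead to the same $\psi_t$.

Condition on these values. Each later $\iota(j)$ is uniform on at least $N-n$ indices. Since $\|\psi^1_t\|\le1$, at most $\rho^{-2}+1$ of those indices make $\chi_j(\psi_t)>0$. Therefore
$$P(E_{t-1}\setminus E_t)\le\frac{n(\rho^{-2}+1)}{N-n}\le\frac1{10n}.$$
So $P(E_n)\ge9/10$, and on $E_n$ Step 2 applies to all $T$ deployments. Averaging over the procedure's randomness yields one $\iota$ with the stated probability. ∎

### A.3 Two Lemmas for the Upper Bound

Divide the loss by $\gamma$, so that $\gamma=1$, and let $F(\theta)=\nabla J(\theta,\theta)$. By Kantorovich duality, $\nabla J(\phi,\theta)$ is $\eta$-Lipschitz in $\phi$, and $\nabla^2J(\phi,\theta)$ is $(B/R)$-Lipschitz in $\phi$. In particular, $F$ is $L$-Lipschitz and $(1-\eta)$-strongly monotone.

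The *gain* of a step $v$ at $\phi$ is $-\langle F(\phi),v\rangle$. The step is *safe* if its gain is at least $\|v\|^2$.

**Lemma A.1.** The step $v=v_C(\phi)$ is safe, and $\phi+v$ minimizes $J_{Q^*}$ over $C$ for some compatible $Q^*$.

*Proof.* The compatible label probabilities form a weakly compact convex subset of $L^2$ of the feature law. The objective in Def. 5.2 is affine and weakly continuous in them, because $|\Delta_\ell(x,\theta)-\Delta_\ell(x,\phi)|\le\beta\|\theta-\phi\|$. It is continuous and strongly convex in $\theta$. The minimax theorem gives a saddle point $(\phi+v,Q^*)$. Since the true distribution is compatible,
$$\langle F(\phi),v\rangle+\tfrac12\|v\|^2\le J(\phi,\phi+v)-J(\phi,\phi)\le J_{Q^*}(\phi+v)-J_{Q^*}(\phi)\le-\tfrac12\|v\|^2.\qquad∎$$

For the weights of Def. 5.3, the sequence $q_k$ decreases and $\sum_{k>j}w_k=q_j$. The inequality $1-x\le e^{-x}$ and an induction give, respectively,
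$$q_N\le N^{-s},\qquad S_N:=\sum_{k<N}q_k=\frac{Nq_N}{1-s}.\tag{5}$$

**Lemma A.2.** Suppose that, on a convex set $C\subseteq\Theta$,
$$F=\nabla\Psi+K(\mathrm{id}-g),$$
where $\Psi$ is convex, $K\ge1$ and $g$ is $\bar\eta$-Lipschitz. Suppose also that $\mu:=1-\bar\eta/\cos(\pi s/2)\ge0$. Run averaging of order $s$ with anchor $c\in C$, using safe steps $v_t$ with gains $\Gamma_t$ and with $\theta_t+v_t\in C$. Then, for every $N$,
$$\sum_{t=1}^N\Big(\frac{\Gamma_t}{4L}+\frac\mu2q_{N-t}\|z_t-c\|^2\Big)\le-\sum_{t=1}^Nq_{N-t}\langle F(c),z_t-c\rangle.\tag{6}$$

*Proof.* All iterates lie in $C$ by convexity. Translate so that $c=0$, and reset $z_t=0$ for $t>N$. For a finitely supported sequence on $\mathbb Z$, define
$$(\partial z)_t=z_t-\sum_kw_kz_{t-k},\qquad\mathcal E(z)=\sum_t\langle z_t,(\partial z)_t\rangle=\frac12\sum_{t,k}w_k\|z_t-z_{t-k}\|^2.$$
By the binomial series, $\partial$ has Fourier multiplier $(1-e^{\mathrm i\omega})^s$, whose argument lies in $[-\pi s/2,\pi s/2]$. Its modulus is thus at most its real part divided by $\cos(\pi s/2)$. Parseval and Cauchy–Schwarz give
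$$\sum_t\langle z'_t,(\partial z)_t\rangle\le\frac{\sqrt{\mathcal E(z')\,\mathcal E(z)}}{\cos(\pi s/2)}.$$
For $z'_t=g(z_t)-g(0)$ we have $\mathcal E(z')\le\bar\eta^2\mathcal E(z)$. The right side is then at most $(1-\mu)\mathcal E(z)$.

Next, let $\tilde\Psi(z)=\Psi(z)-\Psi(0)-\langle\nabla\Psi(0),z\rangle$. Convexity gives
$$\langle\nabla\tilde\Psi(z_t),z_t-z_{t-k}\rangle\ge\tilde\Psi(z_t)-\tilde\Psi(z_{t-k}),$$
and for each $k$ the right side sums to zero over $t\in\mathbb Z$. Combining the two estimates,
$$\sum_{t=1}^N\langle F(z_t)-F(0),(\partial z)_t\rangle\ge\mu\,\mathcal E(z)\ge\frac\mu2\sum_{t=1}^Nq_{N-t}\|z_t\|^2.\tag{7}$$
The last inequality keeps only the pairs in $\mathcal E(z)$ whose later index exceeds $N$.

For $1\le t\le N$ we have $(\partial z)_t=z_t-\theta_t=v_t/(2L)$. Lipschitz continuity and safety give
$$\langle F(z_t),(\partial z)_t\rangle\le-\frac{\Gamma_t}{2L}+\frac{\|v_t\|^2}{4L}\le-\frac{\Gamma_t}{4L}.$$
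Also, $\sum_{t=1}^N(\partial z)_t=\sum_{t=1}^Nq_{N-t}z_t$. Substituting both facts into Eq. 7 proves Eq. 6. ∎

### A.4 Proof of Theo. 5.4

For an anchor $c$, write $F=\nabla\Psi+\mathrm{id}-g$ with
$$\Psi=J(c,\cdot)-\tfrac12\|\cdot\|^2,\qquad g(\theta)=\nabla J(c,\theta)-\nabla J(\theta,\theta).$$
The function $\nabla J(c,\theta)-\nabla J(\phi,\theta)$ is $\eta$-Lipschitz in $\phi$ and $(B\|\phi-c\|/R)$-Lipschitz in $\theta$. Hence $g$ is $(\eta+Br/R)$-Lipschitz on
$$C_{c,r}:=\{\theta\in\Theta:\|\theta-c\|\le r\}.$$

**Part 1.** Here $\nabla J(c,\theta)-\nabla J(\phi,\theta)$ does not depend on $\theta$, so $g$ is $\eta$-Lipschitz on all of $\Theta$. Lemma A.2 applies with $s=2/p$ and $\mu=0$. By Lemma A.1, $\operatorname{res}(\theta_t)^2\le\|v_t\|^2\le\Gamma_t$. Eqs. 1, 5 and 6 give
$$\sum_{t\le T}\operatorname{res}(\theta_t)^2\le4LR\operatorname{diam}(\Theta)\,\frac{T^{1-s}}{1-s},$$
which proves the claim.

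**Part 2.** Put $\lambda=1/\log(R/\delta)$ and $r=\lambda R$. By decreasing $\delta$ by a factor depending only on $\eta$ and $B$, we may assume
$$\lambda\le\tfrac12,\qquad\delta\le\tfrac r2,\qquad\frac{\eta+B\lambda}{1-\lambda}\le\frac{1+\eta}2.$$
Define $s\in(0,2/p)$ by $\cos(\pi s/2)=(\eta+B\lambda)/(1-\lambda)$, and let $N=\lceil(LR^2/\delta^2)^{1/s}\rceil$. Since $2/s=p+O(\lambda)$ and $(R/\delta)^\lambda=e$, we have $N=O((R/\delta)^p)$. All implied constants depend only on $\eta$, $\Lambda$ and $B$.

*Inner level.* Given $c\in\Theta$, run $N$ rounds of averaging of order $s$, with anchor $c$ and steps $v_t=v_{C_{c,r}}(\theta_t)$. If at some round
$$\|v_t\|\le\delta\quad\text{and}\quad\|\theta_t+v_t-c\|<r,$$
stop and return $\theta_t$. The ball constraint is then inactive, so Lemma A.1 gives $\theta_t+v_t=G_{Q^*}$ and $\operatorname{res}(\theta_t)\le\delta$.

Suppose the run does not stop. Then each round has $\Gamma_t>\delta^2$ or $\|z_t-c\|\ge r-\delta\ge r/2$. Lemma A.2 applies with $\mu=\lambda$. Because $q_Nr^2\le\delta^2/L$, every summand on the left of Eq. 6 is at least $\lambda q_Nr^2/8$. Define
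$$\bar v=\frac1{S_N}\sum_{t=1}^Nq_{N-t}(z_t-c),\qquad\lambda'=\frac{(1-s)\lambda}8.$$
Then $c+\bar v\in C_{c,r}$, and Eqs. 5–6 give $-\langle F(c),\bar v\rangle\ge\lambda'r^2$. The step $\lambda'\bar v$ at $c$ is feasible, and its gain is at least $(\lambda'r)^2\ge\|\lambda'\bar v\|^2$. It is therefore safe, and the inner level outputs it.

*Outer level.* Let $K=L^2/(1-\eta)$. By strong monotonicity and Lipschitz continuity, $\mathrm{id}-F/K$ is $\bar\eta$-Lipschitz on $\Theta$, where
$$\bar\eta=\sqrt{1-(1-\eta)^2/L^2}<1.$$
Choose $s_0\in(0,1)$ with $\cos(\pi s_0/2)=(1+\bar\eta)/2$. Run averaging of order $s_0$ with anchor $\theta_0$, obtaining each step by calling the inner level at the current point.

Lemma A.2 applies with $\Psi=0$ and a constant $\mu_0>0$. By Eq. 1, every $z\in\Theta$ satisfies
$$-\langle F(\theta_0),z-\theta_0\rangle\le\frac{\mu_0}2\|z-\theta_0\|^2+\frac{R^2}{2\mu_0}.$$
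If $N_0$ calls finish without stopping, Eqs. 5–6 therefore yield
$$\frac{N_0(\lambda'\lambda R)^2}{4L}\le\frac{R^2N_0^{1-s_0}}{2\mu_0(1-s_0)}.$$
Since $\lambda'\ge(1-2/p)\lambda/8$, this forces $N_0=O(\log^{4/s_0}(R/\delta))$. Some call must therefore stop, and the total number of deployments is
$$O\big((R/\delta)^p\log^{4/s_0}(R/\delta)\big).\qquad∎$$
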